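\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fix}{fix}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GL}{\mathit{GL}}

\begin{document}

\title{A short proof of Caillat-Grenier's spectral bound for random Schreier graphs of $\GL_k(\F_2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of a spectral bound for random Schreier graphs}
\institute{}
\maketitle

\begin{abstract}
A few random invertible matrices over $\F_2$ define a very large regular graph on the non-zero vectors. Such a graph is cheap to store, but it can be far too large for its spectrum to be computed. Caillat-Grenier gave an explicit upper bound on its expected second eigenvalue, for every dimension $k\ge2$ and every number of independent uniform matrices.

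In this note we give a short proof of that bound. The original argument follows a walk step by step through a long case analysis. We replace this analysis by a count of the orbits of the group on vectors, pairs and triples, together with the Cauchy--Schwarz inequality. The proof gives slightly better constants, repairs an incorrect step of the original, and also covers the bipartite model.
\end{abstract}

\section{Introduction}

The quality of a regular graph as an expander is usually measured by its second eigenvalue. Graphs built from random permutations are nearly optimal in this respect~\cite{Friedman}, but each permutation of $n$ vertices costs about $n\log n$ random bits. A random linear permutation of the $n=2^k-1$ non-zero vectors of $\F_2^k$ costs only $O(k^2)$ bits, so one would like to have guarantees for this cheaper model too.

For $k\to\infty$, Eberhard and Jezernik~\cite[Theorem~1.3]{EJ} showed that a large enough constant number of random matrices gives a uniform spectral gap with high probability. Their constants are not specified. The main theorem of Caillat-Grenier~\cite{CG}, which is Theorem~\ref{th:reg} below, is of a different kind: it is an inequality that holds for each dimension and degree and can be evaluated by a computer.

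The only proof of it that we know is the one in~\cite{CG}. It uses the trace method and, following Broder and Shamir~\cite{BS}, reveals the matrices gradually along a walk. One has to track which steps are forced by linear dependence. A matrix used three times, for instance, leads to four sign patterns, each with its own tree of cases.

Our proof does not follow the walk. We let the group act on real functions of sum zero and average over one matrix at a time. If this matrix occurs $r$ times in a word, the average is governed by a projection whose rank is $0$, $1$ and at most $2$ for $r=1,2,3$. These three numbers give all the estimates we need. The same computation shows that one probability in~\cite{CG} is underestimated (Remark~\ref{rem:gap}); averaging over signs absorbs the difference.

The ingredients are classical. We keep from~\cite{CG} the sorting of words by multiplicities and crossings, and their enumeration; the use of letters that occur once appears already in~\cite{AR}. The trace method is phrased in terms of fixed points of words in~\cite{Puder}, and fixed vectors of words in $\GL_k(\F_q)$ are studied in~\cite{EPS}. The moments of the number of fixed vectors are obtained by orbit counting in~\cite{FS}. The formulas for a letter that occurs twice go back to Frobenius and Schur, and the form we use is in Parzanchevski and Schul~\cite{PS}. For a letter that occurs three times, we adapt the description of higher Frobenius--Schur indicators by invariant tensors~\cite[Section~2.3]{KSZ}, allowing constants and an inverse in the word. No result of these papers is assumed below.

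\paragraph{\textbf{Paper content.}}
Section~\ref{s:models} defines the graphs. In Section~\ref{s:bounds} we state the bound of~\cite{CG} (Theorem~\ref{th:reg}), a shorter bound that implies it (Proposition~\ref{p:short}) and the bipartite version (Theorem~\ref{th:bip}), and then we prove them. Section~\ref{s:final} lists other groups to which the proof applies.

\section{Models for random graphs}\label{s:models}

Throughout, $k\ge2$ and $d\ge1$. The group $H=\GL_k(\F_2)$ acts on $V=\F_2^k\setminus\{0\}$, and we put $n=|V|=2^k-1$. Let $s_1,\dots,s_d$ be independent uniform elements of $H$.

\begin{definition}[Random Schreier graphs]
The \emph{regular graph} has vertex set $V$ and one undirected edge between $x$ and $s_jx$ for each $x\in V$ and $j\le d$. Its degree is $2d$. The \emph{bipartite graph} has two copies of $V$ as its parts and one edge between the left copy of $x$ and the right copy of $s_jx$ for each $x$ and $j$. Its degree is $d$.
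\end{definition}

Let $W\subset\mathbb{R}^V$ be the space of functions of sum zero, of dimension $N=n-1\ge2$. Fix an orthonormal basis of $W$. From now on we identify $g\in H$ with the real orthogonal $N\times N$ matrix by which it acts on $W$. If $\fix(g)$ is the number of fixed points of $g$ in $V$, the trace of this matrix is
\[
\chi(g)=\fix(g)-1\le N .
\]
The second largest absolute value of an eigenvalue of the normalized adjacency matrix of the regular graph is the operator norm
\[
|\mu_2|=\|M\|,\qquad M=\frac1{2d}\sum_{j=1}^d(s_j+s_j^{-1}).
\]
For the bipartite graph we discard both trivial eigenvalues $\pm1$, which leaves $|\mu_2|=\|K\|$ with $K=\frac1d\sum_js_j$.

\section{Spectral bounds}\label{s:bounds}

\subsection{Spectral bound for regular graphs}

Put $X_p(0,0,d)=1$. In all other cases put $X_p(c,l,d)=0$ if $p>l$, and
\begin{equation}\label{eq:rec}
X_p(c,l,d)=\sum_{i=c}^{\lfloor l/p\rfloor}\binom di\Big(\frac{2^p}{p!}\Big)^i\frac{l!}{(l-pi)!}\,X_{p+1}(0,l-pi,d-i)
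\end{equation}
if $p\le l$. Here and below, terms with $i>d$ are zero. For $0\le i\le m$ we write
\begin{align*}
x_3(i)&=X_3(1,2m-2i,d-i), & \alpha_i&=\binom di\frac{(2m)!}{(2m-2i)!},\\
x_4(i)&=X_4(0,2m-2i,d-i), & \gamma_i&=\frac{2^i}{(i+1)!},
\end{align*}
and $x(i)=x_3(i)+x_4(i)$.

\begin{theorem}[{\cite[Theorem 1]{CG}}]\label{th:reg}
For all $k\ge2$ and $d,m\ge1$, the regular graph satisfies
\[
\E|\mu_2|\le\Big(\frac{nQ}{(2d)^{2m}}-1\Big)^{\frac1{2m}},
\]
where
\begin{multline*}
Q=\sum_{i=1}^m\alpha_i\Big[(2^i-1)\frac{2x(i)}n+\frac{x(i)}n+\gamma_i\Big(\frac{5x_3(i)}n+x_4(i)\Big)\Big]\\
+\frac{X_1(1,2m,d)}n+\frac{5x_3(0)}n+x_4(0).
\end{multline*}
\end{theorem}

We will deduce it, by comparing terms, from the following inequality.

\begin{proposition}\label{p:short}
For all $k\ge2$ and $d,m\ge1$, the regular graph satisfies
\begin{equation}\label{eq:short}
\big(2d\,\E|\mu_2|\big)^{2m}\le\sum_{i=0}^m\alpha_i\Big[(2^i-1)x(i)+\gamma_i\big(2x_3(i)+Nx_4(i)\big)\Big].
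\end{equation}
\end{proposition}

\subsection{Spectral bound for bipartite graphs}

Define $Y_p$ like $X_p$, with $2^p$ replaced by $1$ in~\eqref{eq:rec}. Define $y_3(i)$ and $y_4(i)$ like $x_3(i)$ and $x_4(i)$, with $Y$ in place of $X$.

\begin{theorem}[{\cite[Theorem 2]{CG}}]\label{th:bip}
For all $k\ge2$ and $d,m\ge1$, the bipartite graph satisfies $\E|\mu_2|\le(nR/d^{2m}-1)^{1/(2m)}$, where
\begin{multline*}
R=\sum_{i=1}^m\frac{\alpha_i\gamma_i}{2^i}\Big(\frac{5y_3(i)}n+y_4(i)\Big)\\
+\frac{Y_1(1,2m,d)}n+\frac{2Y_2(1,2m,d)}n+\frac{5y_3(0)}n+y_4(0).
\end{multline*}
\end{theorem}

The bipartite formula displayed in~\cite{CG} has a second factor $d^{-2m}$ in front of the sum, and $(2m!)$ for $(2m)!$. The counting argument given there shows that these are misprints, and we have stated the corrected formula.

\subsection{Proof of Proposition~\ref{p:short}}

We first average over a single group element.

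\begin{lemma}\label{l:avg}
Let $g$ be uniform in $H$. Then $\E g=0$ and $\E\chi(g)^2=1$, and every real $N\times N$ matrix $A$ satisfies
\begin{equation}\label{eq:two}
\E\,gAg=\frac{A^{\top}}N,\qquad \E\,gAg^{-1}=\frac{\tr A}N\,I .
\end{equation}
Moreover, for all $A,B,C\in H$ and either sign,
\begin{equation}\label{eq:three}
\E\,\chi(gAgBg^{\pm1}C)\le2 .
\end{equation}
\end{lemma}

\begin{proof}
The average $P_r=\E\,g^{\otimes r}$ is the orthogonal projection onto the $H$-invariant tensors in $W^{\otimes r}$. Its rank is its trace, $\E\chi(g)^r=\E(\fix(g)-1)^r$. By Burnside's lemma, $\E\fix(g)^r$ is the number of orbits of $H$ on $V^r$.

Two distinct elements of $V$ are linearly independent, and $H$ is transitive on independent tuples of each length. So there is one orbit on $V$, and there are two on $V^2$. There are at most six on $V^3$: four with a repeated entry, the triples $(x,y,x+y)$, and the independent triples. The ranks of $P_1,P_2,P_3$ are therefore
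\[
1-1=0,\qquad 2-2+1=1,\qquad\text{at most }\ 6-3\cdot2+3-1=2 .
\]
This gives $\E g=0$ and $\E\chi(g)^2=1$. The unit tensor $(\delta_{ab}/\sqrt N)$ is invariant, so it spans the image of $P_2$. Hence $\E\,g_{aa'}g_{bb'}=\delta_{ab}\delta_{a'b'}/N$, which gives~\eqref{eq:two} entry by entry.

In the same way,
\[
\E\,g_{aa'}g_{bb'}g_{cc'}=\sum_TT_{abc}T_{a'b'c'},
\]
where $T$ runs over an orthonormal basis of the image of $P_3$. There are at most two such $T$, so it suffices to show that each contributes at most $1$ to~\eqref{eq:three}. For the plus sign the contribution is
\[
\sum_{a,b,c}T_{abc}\sum_{a',b',c'}T_{a'b'c'}A_{a'b}B_{b'c}C_{c'a}.
\]
Since $A,B,C$ are orthogonal, this is an inner product of two unit tensors, and it is at most $1$. For the minus sign the contribution is
\[
u^{\top}Av,\qquad\text{where}\quad u_{a'}=\sum_{b',c'}T_{a'b'c'}B_{b'c'},\quad v_b=\sum_{a,c}T_{abc}C_{ca}.
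\]
Let $\Gamma_{aa'}=\sum_{b,c}T_{abc}T_{a'bc}$ be the Gram matrix of the slices of $T$ along the first index. It has trace $1$, and $g\Gamma g^{-1}=\Gamma$ for all $g$ because $T$ is invariant. So $\Gamma=I/N$ by~\eqref{eq:two}: the slices are orthogonal, of squared norm $1/N$. Bessel's inequality gives $\|u\|^2\le\frac1N\sum_{b,c}B_{bc}^2=1$. Slicing along the second index gives $\|v\|\le1$, and so $u^\top Av\le1$.
\qed\end{proof}

A \emph{word} is a sequence of symbols $s_j^{\pm1}$, with no cancellation performed. We call the letter $s_j$ \emph{single}, \emph{double} or \emph{triple} if it occurs exactly once, twice or three times, counting both signs. Two double letters $s,t$ \emph{cross} if their occurrences alternate, as in $\cdots s^{\pm1}\cdots t^{\pm1}\cdots s^{\pm1}\cdots t^{\pm1}\cdots$. For a word $w$ put $f(w)=\E\chi(w)$. We always have $f(w)\le N$.

\begin{lemma}\label{l:words}
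Let $s$ be a letter of a word $w$.
\begin{enumerate}
\item[(a)] If $s$ is single, then $f(w)=0$.
\item[(b)] If $s$ is double with equal signs, then $f(w)\le1$.
\item[(c)] If $s$ is triple, then $f(w)\le2$.
\item[(d)] If $s$ is double with opposite signs and crosses a double letter $t$, then $f(w)\le1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotating $w$ cyclically and exchanging $s$ with $s^{-1}$ do not change $f(w)$. So in the four cases we may assume that $w$ is
\[
sA,\qquad sAsB,\qquad sAsBs^{\pm1}C,\qquad sAs^{-1}B,
\]
where the words $A,B,C$ do not contain $s$. Fix the other letters and average $\chi(w)$ over $s$. By Lemma~\ref{l:avg} we get, respectively,
\[
0,\qquad \chi(A^{-1}B)/N\le1,\qquad\text{at most }2,\qquad\chi(A)\chi(B)/N .
\]
In the last case $t$ occurs exactly once in $A$ and once in $B$, so each of $A$ and $B$ is uniform in $H$. By the Cauchy--Schwarz inequality, $\E\,\chi(A)\chi(B)\le\E\chi(g)^2=1$.
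\qed\end{proof}

Since $M$ is symmetric, $\|M\|^{2m}\le\tr M^{2m}$. Expanding the power and using Jensen's inequality, we obtain
\begin{equation}\label{eq:trace}
\big(2d\,\E|\mu_2|\big)^{2m}\le\sum_wf(w),
\end{equation}
where $w$ runs over the $(2d)^{2m}$ words of length $2m$. By~(a), only words without single letters contribute.

\paragraph{Averaging over signs.}
Fix the sequence of letters of such a word, let $i$ be its number of double letters, and let $\bar f$ be the average of $f$ over all choices of signs. If two double letters cross, then $i\ge2$. Applying (b) and (d) to one of them gives
\begin{equation}\label{eq:cross}
\bar f\le\frac12+\frac1{2N}\le\frac34\le1-2^{-i}.
\end{equation}
If there is no crossing, we use (b) unless all double letters have opposite signs, which happens with probability $2^{-i}$. In that event we use (c) or the trivial bound:
\begin{equation}\label{eq:nocross}
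\bar f\le1-2^{-i}+2^{-i}\cdot
\begin{cases}2&\text{if there is a triple letter,}\\ N&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Counting words.}
The number $X_p(c,l,d)$ counts the words of length $l$ on $d$ letters in which every letter present occurs at least $p$ times and at least $c$ letters occur exactly $p$ times. Indeed, \eqref{eq:rec} chooses the $i$ letters that occur exactly $p$ times, their positions and signs, and then the rest of the word.

To build a word with no single letter and exactly $i$ double letters, we choose $2i$ positions, a perfect matching of them, distinct letters for the $i$ pairs, and their signs. This can be done in
\[
\binom{2m}{2i}\cdot\frac{(2i)!}{2^ii!}\cdot\binom di i!\cdot4^i=2^i\alpha_i
\]
ways. The other positions can then be filled in $x_3(i)$ ways with a triple letter and in $x_4(i)$ ways without one. Among the $(2i)!/(2^ii!)$ matchings, the non-crossing ones are counted by the Catalan number $(2i)!/(i!(i+1)!)$, so their proportion is $\gamma_i$. By \eqref{eq:cross} and~\eqref{eq:nocross},
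\[
\sum_wf(w)\le\sum_{i=0}^m2^i\alpha_i\Big[(1-2^{-i})x(i)+\gamma_i2^{-i}\big(2x_3(i)+Nx_4(i)\big)\Big].
\]
Together with~\eqref{eq:trace}, this proves Proposition~\ref{p:short}.\qed

\begin{remark}\label{rem:gap}
Equality holds in~(d) for $w=sts^{-1}t^{-1}$. The corresponding walk therefore returns to its starting vertex with probability $(1+1/N)/n=1/(n-1)$, whereas Claim~1 in the proof of~\cite[Lemma~5]{CG} gives $1/n$. For $k=2$ this can be seen by hand: $H\cong S_3$, half of all pairs commute, and the other commutators have no fixed point. Inequality~\eqref{eq:cross} replaces that claim.
\end{remark}

\subsection{Proof of Theorem~\ref{th:reg}}

The enumeration above gives $(2d)^{2m}=X_1(1,2m,d)+\sum_{i=0}^m2^i\alpha_ix(i)$, and $\alpha_0=\gamma_0=1$. Hence
\begin{multline*}
nQ-(2d)^{2m}=4x_3(0)+Nx_4(0)\\
+\sum_{i=1}^m\alpha_i\Big[(2^i-1)x(i)+\gamma_i\big(5x_3(i)+nx_4(i)\big)\Big].
\end{multline*}
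Term by term, this is at least the right-hand side of~\eqref{eq:short}. Divide by $(2d)^{2m}$ and take the $2m$-th root.\qed

\subsection{Proof of Theorem~\ref{th:bip}}

We have $\|K\|^{2m}\le\tr\big((K^\top K)^m\big)$. As in~\eqref{eq:trace}, it follows that $(d\,\E|\mu_2|)^{2m}$ is at most the sum of $f$ over the $d^{2m}$ words whose signs are $-,+,\dots,-,+$. Since there are no signs to choose, these words are counted as before, with $Y_p$ in place of $X_p$ and $2^{-i}\alpha_i$ in place of $2^i\alpha_i$.

We again discard the words with a single letter. At most $Y_2(1,2m,d)$ of the others have a crossing, and each of these has $f\le1$ by (b) or~(d). For the rest we use (c) or $f\le N$. Thus
\[
\big(d\,\E|\mu_2|\big)^{2m}\le Y_2(1,2m,d)+\sum_{i=0}^m\frac{\alpha_i\gamma_i}{2^i}\big(2y_3(i)+Ny_4(i)\big).
\]
Since $d^{2m}=Y_1(1,2m,d)+Y_2(1,2m,d)+y_3(0)+y_4(0)$, the right-hand side is, term by term, at most
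\[
nR-d^{2m}=Y_2(1,2m,d)+4y_3(0)+Ny_4(0)+\sum_{i=1}^m\frac{\alpha_i\gamma_i}{2^i}\big(5y_3(i)+ny_4(i)\big).
\]
The theorem follows.\qed

\section{Final comments}\label{s:final}

Linear algebra over $\F_2$ was used only to count the orbits in Lemma~\ref{l:avg}. All three bounds therefore hold for any finite group that acts $2$-transitively on $n\ge3$ points and has at most two orbits on ordered triples of distinct points. This includes the permutation model. It also includes $\GL_k(\F_q)$ acting on the $(q^k-1)/(q-1)$ points of projective space, for every prime power $q$ and every $k\ge2$, since the orbit of three distinct points depends only on whether they are collinear.

\begin{thebibliography}{10}

\bibitem{AR}
Alon, N., Roichman, Y.: Random Cayley graphs and expanders. Random Structures \& Algorithms \textbf{5}(2), 271--284 (1994)

\bibitem{BS}
Broder, A., Shamir, E.: On the second eigenvalue of random regular graphs. In: 28th Annual Symposium on Foundations of Computer Science, pp. 286--294 (1987)

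\bibitem{CG}
Caillat-Grenier, G.: Random Schreier graphs as expanders. arXiv:2305.02154; journal version doi:10.1007/s10878-026-01445-0. Our numbering and comments refer to the arXiv version

\bibitem{EJ}
Eberhard, S., Jezernik, U.: Babai's conjecture for high-rank classical groups with random generators. arXiv:2005.09990

\bibitem{EPS}
Ernst-West, D., Puder, D., Seidel, M.: Word measures on $\GL_N(q)$ and free group algebras. arXiv:2110.11099

\bibitem{Friedman}
Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Memoirs of the American Mathematical Society \textbf{195}(910) (2008)

\bibitem{FS}
Fulman, J., Stanton, D.: On the distribution of the number of fixed vectors for the finite classical groups. arXiv:1505.06383

\bibitem{KSZ}
Kashina, Y., Sommerh\"auser, Y., Zhu, Y.: On higher Frobenius--Schur indicators. arXiv:math/0311199

\bibitem{PS}
Parzanchevski, O., Schul, G.: On the Fourier expansion of word maps. arXiv:1207.0453

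\bibitem{Puder}
Puder, D.: Expansion of random graphs: new proofs, new results. arXiv:1212.5216

\end{thebibliography}

\end{document}
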